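# Private Minimum Spanning Trees with Random Exponential Weights: a Threshold at 4 ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the minimum spanning tree (MST) itself can be released under differential privacy. The topology is public, and neighboring weight functions differ by at most 1 on every edge. We take any simple connected graph with $n$ vertices and $m\ge\tau(n-1)$ edges, draw independent exponential weights of mean $W$, and set $\theta=\epsilon W/(m-n+1)$. For fixed $\tau>1$, $\epsilon$ and $\theta$, and $m\to\infty$, we find a threshold that does not depend on the graph. If $\theta<4\ln2$, every $(\epsilon,o(1))$-private algorithm returns the MST with vanishing probability. If $\theta>4\ln2$ and $\delta$ is inverse polynomial, a polynomial-time $(\epsilon,\delta)$-private algorithm returns it with probability at least $1-4\ln2/\theta-o(1)$. On the complete graph under pure privacy, the optimal expected error is $\Omega(n^2/\epsilon)$ for $\theta<4\ln2$ and $O(1/\epsilon)$ for $\theta>4$. The PAMST algorithm has expected error $\Omega(n^2/\epsilon)$ there for every fixed $\theta$.

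**Keywords:** Differential Privacy · Minimum Spanning Tree · Lower Bounds · Percolation

## 1 Introduction

In many networks the links are known to everyone, while the traffic on them comes from personal records. Sealfon [19] modeled this by a public topology with private edge weights, and released a spanning tree by adding Laplace noise to the weights. Pinot, Yger, Gouy-Pailler and Atif [18] observed that one person may contribute to many edges, and therefore compared weight functions in the $\ell_\infty$ metric. Their algorithm PAMST, a private version of Prim's algorithm, has additive error $O(n^2\log n/\epsilon)$.

The worst case of this problem is now well understood. Hladík and Tětek [13] proved that the bound of PAMST is optimal under pure privacy, and determined the worst-case error of each topology up to a factor $\log n$. Pagh *et al.* [17] showed that the error becomes $\tilde\Theta(n^{3/2})$ under approximate privacy. Imola *et al.* [14] gave lower bounds for approximate privacy in the $\ell_1$ metric.

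These lower bounds use weights tailored to the proof. They leave open how far PAMST can be improved on generic weights that are large compared with one person's contribution. In particular, they do not say how much data is needed before the true MST can be published.

**Contributions:** We answer this question for independent exponential weights of mean $W$. Privacy is required on all inputs, and only accuracy is measured on random ones. The relevant parameter is $\theta=\epsilon W/(m-n+1)$, which we keep fixed, together with $\epsilon$.

- Our main result is a lower bound. On all large simple connected graphs with $m\ge\tau(n-1)$, for fixed $\tau>1$, the probability of exact release vanishes if $\theta<4\ln2$ and $\delta\to0$ (Theorem 3).
- The constant $4\ln2$ is optimal on all these graphs, provided that $\ln(1/\delta)=o(m^{1/30})$ (Theorem 5).
- On the complete graph under pure privacy, the optimal expected error falls from $\Omega(n^2/\epsilon)$ for $\theta<4\ln2\approx2.77$ to $O(1/\epsilon)$ for $\theta>4$ (Theorems 6 and 7). PAMST is within a factor $O(\log n)$ of optimal in the first range, and a factor $\Omega(n^2)$ from optimal in the second (Theorem 8).

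One percolation estimate is proved in the appendix.

## 2 Background on differential privacy

Fix a topology $\mathcal G=(V,E)$. An algorithm receives $w\in\mathbb R^E$ and returns a spanning tree.

**Definition 1 ([8,18]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(w)\in Z]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in Z]+\delta$ for every set $Z$ and all $w,w'$ with $\|w-w'\|_\infty\le1$. The case $\delta=0$ is called pure, or $\epsilon$-differential, privacy.*

We use two standard results.

**Theorem 1 (Group privacy [8]).** *If $\mathcal A$ is $(\epsilon,\delta)$-private and $\|w-w'\|_\infty\le d$ for an integer $d$, then $\mathbb P[\mathcal A(w)\in Z]\le e^{\epsilon d}\big(\mathbb P[\mathcal A(w')\in Z]+d\delta\big)$.*

**Theorem 2 (Exponential mechanism [15]).** *If a loss $\ell(w,T)$ changes by at most $\Delta$ between neighbors, then sampling $T$ with probability proportional to $\exp(-\epsilon\ell(w,T)/(2\Delta))$ is $\epsilon$-private.*

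## 3 Privacy with random weights: the setting

### 3.1 Notations

All graphs are simple and connected. We write $n=|V|$, $m=|E|$, and assume $\nu=m-n+1\ge1$. A graph is *$\tau$-dense* if $m\ge\tau(n-1)$, in which case $\nu\ge(1-1/\tau)m$. The input is
$$w=Wx,\qquad W=\theta\nu/\epsilon,$$
where the $x(e)$ are independent exponential variables of mean 1. Limits are taken along an arbitrary sequence of graphs with $m\to\infty$, with $\tau>1$, $\epsilon>0$ and $\theta>0$ fixed.

Let $T^*$ be the MST. The *error* of a spanning tree $T$ is $w(T)-w(T^*)$, and its *wrong edges* are those of $T\setminus T^*$. Its *gap* is the largest saving available from one swap:
$$\operatorname{gap}_w(T)=\max\big(\{0\}\cup\{w(e)-w(f): e\in T,\ f\notin T,\ T-e+f\text{ is a spanning tree}\}\big).$$
A tree is minimum exactly when no swap improves it. Hence
$$\operatorname{gap}_w(T)\le g\iff T\text{ is an MST of }w+g\mathbf 1_{E\setminus T}.\tag{1}$$
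Also, $|\operatorname{gap}_w(T)-\operatorname{gap}_{w'}(T)|\le2\|w-w'\|_\infty$.

### 3.2 Motivating example

*Example 1.* The following heuristic explains the constant. Add $d$ to every edge of $T^*$ and subtract $d$ from every other edge. Suppose that an edge had lost to a competitor in $T^*$ by less than $4d$. The two modified weights now differ by less than $2d$, so either edge could have been the winner.

There are about $\lambda=4d\nu/W$ such near ties. If they do not interact, the modification hides $\lambda\ln2$ nats of information about $T^*$. Group privacy lets an algorithm recover only $\epsilon d=\theta\lambda/4$ nats, so it should fail when $\theta<4\ln2$.

The main work is to prove that near ties do not interact, whatever the topology.

### 3.3 The structure of near ties

We work with the normalized weights $x$, whose entries are almost surely positive and distinct. For $e\notin T^*$, let $P_e$ be the path of $T^*$ between the endpoints of $e$, and let $b(e)$ be its heaviest edge. Put $M_e=x(b(e))$. Following [2], the *excess* of $e$ is $x(e)-M_e$.

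**Definition 2.** *Edges $e\notin T^*$ and $f\in P_e$ are $g$-partners if $x(e)-x(f)\le g$. An edge $e\notin T^*$ is $g$-clean if $M_e\ge g$ and $e$ is the unique $g$-partner of $b(e)$.*

Let $K(g)$ and $U(g)$ count the non-tree edges and the tree edges, respectively, that have a $g$-partner. Thus $K(g)$ counts the excesses that are at most $g$. Let $S(g)$ count the $g$-clean edges. The map $b$ is injective on clean edges, so $S(g)\le\min(K(g),U(g))$.

**Lemma 1.** *Let $T$ be a spanning tree with $\operatorname{gap}_x(T)\le g$.*

1. *Every edge of $T\triangle T^*$ has a $g$-partner in $T\triangle T^*$.*
2. *$T$ has at most $K(g)$ wrong edges, and $x(T)-x(T^*)\le gK(g)$.*

*Moreover, if $S(g)=K(g)=U(g)$, then for each $s\le g$ at most $2^{K(s)}$ trees have gap at most $s$.*

*Proof.* By symmetric exchange [6], each edge of $T\triangle T^*$ belongs to a pair $e\in T\setminus T^*$, $f\in T^*\setminus T$ such that both $T^*-f+e$ and $T-e+f$ are spanning trees. The first condition gives $f\in P_e$, and the second gives $x(e)-x(f)\le g$. This proves 1, and hence $|T\setminus T^*|\le K(g)$. By (1), $x(T)\le x(T^*)+g|T^*\setminus T|$, which proves 2.

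If the three counts agree, the $g$-partners are exactly the disjoint pairs $\{e,b(e)\}$ with $e$ clean. By 1, a tree of gap at most $s$ differs from $T^*$ by a union of such pairs, each of excess at most $s$. ∎

Clean ties can be reversed simultaneously.

**Lemma 2.** *Let $J$ be a set of $g$-clean edges, and $T_J=(T^*\setminus b(J))\cup J$. The vector $x^J=x+\frac g2(\mathbf 1_{T^*}-\mathbf 1_{T_J})$ is positive, and $T_J$ is an MST of $x^J$.*

*Proof.* Positivity follows from $x(e)\ge M_e\ge g$ for $e\in J$.

We claim that, for $e\in J$, the endpoints of $b(e)$ are joined in $T_J$ by edges of $x^J$-weight at most $M_e+g/2$. Use induction in increasing order of $M_e$, and follow the cycle $P_e+e$ while avoiding $b(e)$. The edge $e$ has new weight $x(e)-g/2\le M_e+g/2$. The edges of $P_e\setminus b(J)$ have weight at most $M_e$. Any other edge is some $b(e')$ with $e'\in J$ and $M_{e'}<M_e$, and is bypassed by induction. This proves the claim. In particular $T_J$ is connected, and it has $n-1$ edges.

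It remains to join the endpoints of each $h\notin T_J$ by edges of $T_J$ of new weight at most $x^J(h)$. For $h\in b(J)$, this is the claim. Otherwise $h\notin T^*\cup J$, and we follow $P_h$. If $b(e)\in P_h$ with $e\in J$, then $x(h)>M_e+g$ because $e$ is clean, so the claim supplies a bypass. ∎

**Lemma 3.** *The following assertions hold.*

1. *Given $T^*$ and its weights, the $\nu$ excesses are independent exponentials of mean 1. In particular $K(g)\sim\operatorname{Bin}(\nu,1-e^{-g})$.*
2. *$\mathbb E\,U(g)\le(e^g-1)\nu$.*
3. *For $r>0$, with probability at least $1-4/r$, every tree with at least $r$ wrong edges has error at least $\theta r^2/(8\epsilon)$.*

*Proof.* A given tree is the MST exactly when each other edge is heavier than all the edges of its tree path. So 1 follows from memorylessness.

Bridges have no partners. For any other edge $f$, let $r_f$ be the least $t$ such that edges of $E-f$ of weight at most $t$ join the endpoints of $f$. It is independent of $x(f)$, and $f\notin T^*$ exactly when $x(f)>r_f$. Hence $\sum_f\mathbb Ee^{-r_f}=\nu$. If $f\in T^*$ has a $g$-partner, then $r_f-g\le x(f)\le r_f$. Given $r_f$, this has probability at most $(e^g-1)e^{-r_f}$. Summing gives 2.

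By [2, Lemma 5], $x(T)-x(T^*)$ is at least the sum of the excesses of the wrong edges of $T$. By Chebyshev's inequality, $K(r/(4\nu))\le r/2$ with probability at least $1-4/r$. Any $r$ excesses then sum to at least $r^2/(8\nu)$. Multiplying by $W$ gives 3. ∎

The next lemma, proved in the appendix, is the reason why the threshold does not depend on the topology.

**Lemma 4.** *On $\tau$-dense graphs, uniformly for $0<g\le m^{-29/30}$, one has $\mathbb ES(g)\ge g\nu-o(1)$, and $S(g)=K(g)=U(g)$ with probability $1-o(1)$.*

## 4 Private Release of the Exact Tree

### 4.1 A lower bound below $4\ln2$

We first show that clean ties force errors.

**Lemma 5.** *For $\theta<4\ln2$ there is $\rho=\rho(\theta)>0$, and for each $\gamma\in(0,1)$ there is $\xi=\xi(\theta,\gamma)>0$, with the following property. Let $d\to\infty$ be integers, $g=4d/W$ and $\lambda=g\nu=4\epsilon d/\theta$. Suppose that $g\to0$, $\delta\le e^{-2\lambda}$ and $\mathbb ES(g)\ge(1-\xi)\lambda$. Then, for large $m$, the output of any $(\epsilon,\delta)$-private algorithm has, with probability at least $1-\gamma$, at least $\rho\lambda$ wrong edges and error at least $\theta\rho^2\lambda^2/(8\epsilon)$.*

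*Proof.* Choose $\eta\in(0,1)$ and then $\rho\in(0,1/2)$ such that
$$\theta/4+\eta<(1-\eta)\ln2,\qquad \big(3e/(4\rho)\big)^{4\rho}\le e^\eta,\tag{2}$$
and let $\xi=\eta\gamma/16$.

*Typical weights.* Call $x$ *good* if $S(g)\ge(1-\eta)\lambda$ and $K(g)+U(g)\le3\lambda$. By Lemma 3, $K(g)/\lambda\to1$ in probability, and the nonnegative variables $K(g)-S(g)$ and $U(g)-S(g)$ have means at most $(\xi+o(1))\lambda$. By Markov's inequality, each exceeds $\eta\lambda/2$ with probability at most $\gamma/8+o(1)$. So $x$ is good with probability at least $1-\gamma/4-o(1)$.

*Hiding the tree.* Put $\sigma_T=\mathbf 1_T-\mathbf 1_{E\setminus T}$ and $y=x+\frac g4\sigma_{T^*}$. Let $\mathcal F(y)$ be the set of trees $T$ such that $x_T:=y-\frac g4\sigma_T$ is positive and has MST $T$. We ignore the null set of $y$ for which some $x_T$ has two equal entries. The joint density of $(y,T^*)$ at $(y,T)$ is
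$$\mathbf 1[T\in\mathcal F(y)]\,\exp\Big(-\sum_ey(e)+\tfrac g4(n-1-\nu)\Big).$$
Thus, given $y$, the tree $T^*$ is uniform on $\mathcal F(y)$.

*Guessing from $y$.* Fix $y$ and a tree $\hat T$. Let $\mathcal C$ be the set of $T\in\mathcal F(y)$ such that $x_T$ is good and $|\hat T\setminus T|\le\rho\lambda$. Suppose that $\mathcal C$ contains a tree $T_1$. For every tree $T$,
$$x_T=x_{T_1}+\tfrac g2(\mathbf 1_{T_1}-\mathbf 1_T).$$
Lemma 2, applied to $x_{T_1}$, therefore gives $|\mathcal F(y)|\ge2^{(1-\eta)\lambda}$.

The same identity shows that every $T\in\mathcal F(y)$ has gap at most $g$ for $x_{T_1}$. By Lemma 1, $T\triangle T_1$ lies in a fixed set of at most $3\lambda$ edges. For $T\in\mathcal C$ we also have $|T\triangle T_1|\le4\rho\lambda$. The usual bound on sums of binomial coefficients and (2) give $|\mathcal C|\le e^{\eta\lambda}$.

Since $\mathcal A(Wy)$ is independent of $T^*$ given $y$,
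$$\mathbb P\big[x\text{ good},\ |\mathcal A(Wy)\setminus T^*|\le\rho\lambda\big]\le e^{\eta\lambda}2^{-(1-\eta)\lambda}.$$

*Using privacy.* We have $\|Wy-w\|_\infty=d$. Apply Theorem 1 for each good $x$ and integrate:
$$\mathbb P\big[x\text{ good},\ |\mathcal A(w)\setminus T^*|\le\rho\lambda\big]\le e^{\theta\lambda/4}\big(e^{\eta\lambda}2^{-(1-\eta)\lambda}+d\,e^{-2\lambda}\big).$$
This tends to 0 by (2). Lemma 3 with $r=\rho\lambda$ gives the bound on the error. ∎

**Theorem 3.** *Consider $\tau$-dense graphs, $\theta<4\ln2$, and $\delta\to0$, possibly $\delta=0$. Let $k=\min\{\ln(1/\delta),m^{1/30}\}$. There is $c=c(\theta,\tau)>0$ such that, with probability $1-o(1)$, the output of any $(\epsilon,\delta)$-private algorithm has at least $ck$ wrong edges and error at least $ck^2/\epsilon$. In particular, it equals $T^*$ with probability $o(1)$.*

*Proof.* Let $c_0=\min\{1/2,1-1/\tau\}$ and $d=\lfloor\theta c_0k/(4\epsilon)\rfloor$. Since $k\to\infty$, eventually $c_0k/2\le\lambda\le c_0k$. Hence $\delta\le e^{-2\lambda}$ and $g=\lambda/\nu\le m^{-29/30}$. By Lemma 4, Lemma 5 applies for every $\gamma$, with the same $\rho$. ∎

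*Remark 1.* The bound also holds for algorithms defined only on nonnegative weights. In Lemma 5, run $\mathcal A$ on the positive part of $Wy$, which is still within distance $d$ of $w$.

### 4.2 A matching algorithm above $4\ln2$

Half the gap of $T$ is the $\ell_\infty$ distance from $w$ to the weights for which $T$ is optimal. Using the gap as a loss is therefore an instance of the inverse sensitivity mechanism [3]. We truncate this mechanism with a default outcome, as Durfee and Rogers [7] do for top-$k$ selection.

> **Algorithm 1.** Truncated gap mechanism
>
> **Require:** A topology $\mathcal G$, weights $w$, $\epsilon>0$, $\delta\in(0,1)$, an integer $L\ge1$, and a public tree $T_0$.
> **Ensure:** A spanning tree of $\mathcal G$.
>
> 1. Define $a_w(T)=\exp(-\epsilon\operatorname{gap}_w(T)/4)$.
> 2. List the $L+1$ trees $T_1,\dots,T_{L+1}$ of smallest gap, in order. If there are fewer trees, the missing terms have $a_w=0$.
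> 3. Set $Z_w=\sum_{i\le L}a_w(T_i)+(Le^\epsilon/\delta)\,a_w(T_{L+1})$.
> 4. Return $T_i$ with probability $a_w(T_i)/Z_w$, for $1\le i\le L$. With the remaining probability, return the default $T_0$.

**Theorem 4.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private. With real arithmetic, its running time is polynomial in $m$ and $L$ on every input.*

*Proof.* By post-processing, we may treat the default as a separate symbol. Between neighbors $w,w'$, each $a_w(T)$ changes by a factor of at most $e^{\epsilon/2}$. So does the $i$-th largest of these values, and so does $Z_w$. Hence the probability of the default, and that of any tree among the first $L$ for both inputs, changes by a factor of at most $e^\epsilon$.

Let $T$ be among the first $L$ trees for $w$ but not for $w'$. Writing $T'_i$ for the list of $w'$,
$$a_w(T)\le e^{\epsilon/2}a_{w'}(T'_{L+1})\le e^\epsilon a_w(T_{L+1}).$$
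These trees have total probability at most $\delta$ under $w$, which proves privacy.

For the running time, we show that the trees of gap at most $g$ are connected by swaps. Let $T$ be such a tree, and lower $s$ from $g$ to $0$ in $w+s\mathbf 1_{E\setminus T}$. By (1), $T$ is optimal at the start. Every tree that is optimal at some $s$ has $w$-gap at most $s$. The MSTs of one weight function are connected by swaps, and the optimal sets at consecutive breakpoints share a tree. This connects $T$ to the MSTs of $w$.

Consequently, best-first search from an MST lists the trees in order of gap. Each tree has at most $nm$ neighbors, and gaps are computable in polynomial time. ∎

For the accuracy analysis, call $\epsilon\operatorname{gap}_w(T)/4=\theta\nu\operatorname{gap}_x(T)/4$ the *score* of $T$. Let $N(u)$ be the number of trees of score at most $u$.

By Lemma 3, the excesses can be realized as the first points of $\nu$ independent Poisson processes. Superposing and rescaling these gives a Poisson process $\Pi$ of rate $4/\theta$ such that $K(4u/(\theta\nu))\le\Pi(u)$ for all $u$. By Lemma 1,
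$$\text{a tree of score at most }u\text{ has at most }\Pi(u)\text{ wrong edges and error at most }4u\Pi(u)/\epsilon.\tag{3}$$

**Theorem 5.** *Consider $\tau$-dense graphs, and suppose that $\mu:=4\ln2/\theta<1$ and $\ln(1/\delta)=o(m^{1/30})$. With $L=\lfloor(me^\epsilon/\delta)^{(1+\mu)/(1-\mu)}\rfloor$, Algorithm 1 returns $T^*$ with probability at least $1-\mu-o(1)$.*

*Moreover, for each $\gamma>0$ there is $C=C(\theta,\gamma)$ such that, for large $m$, the output has at most $C$ wrong edges and error at most $C/\epsilon$ with probability at least $1-\gamma$.*

*Proof.* Let $u_0=2\ln(me^\epsilon/\delta)/(1-\mu)$. Then $u_0\to\infty$, $u_0=o(m^{1/30})$ and $L=\lfloor e^{(1+\mu)u_0/2}\rfloor$. By Lemmas 1 and 4 and the law of large numbers, with probability $1-o(1)$,
$$N(u)\le2^{\Pi(u)}\ \text{ for all }u\le u_0,\qquad 2^{\Pi(u_0)}\le L.$$
Work on this event. At most $L$ trees have score at most $u_0$, and $Le^{-u_0}\le\delta/(me^\epsilon)$. So the default and the listed trees of score above $u_0$ together contribute at most $2/m$ to $Z_w$.

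Since $e^{-s}=\int_s^\infty e^{-u}du$, the trees with score in $[v,u_0]$ contribute at most
$$I_v=\int_v^\infty e^{-u}2^{\Pi(u)}\,du.$$
This is almost surely finite, because $\mu<1$. As $a_w(T^*)=1$ and $I_0\ge1$, the success probability is at least $\mathbb E[1/I_0]-o(1)$.

The identity $\mathbb E[1/I_0]=1-\mu$ is a case of a formula for Lévy processes [5], and has a short proof. The variable $D_v=e^v2^{-\Pi(v)}I_v\ge1$ has the law of $I_0$, and $-\frac{d}{dv}\ln I_v=1/D_v$ almost everywhere. Hence
$$\frac1v\int_0^v\frac{ds}{D_s}=1-\frac{\Pi(v)\ln2}{v}+\frac{\ln D_0-\ln D_v}{v}.$$
The left side lies in $[0,1]$ and has mean $\mathbb E[1/I_0]$. The right side tends to $1-\mu$ in probability as $v\to\infty$.

Finally, $Z_w\ge1$. So the probability of the default or of a score above $v$ is at most $\mathbb E\min(1,I_v)+o(1)$. Choose $v$ to make the first term smaller than $\gamma/2$, and apply (3). ∎

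Under pure privacy, trees of all scores must be counted. A first moment bound does this, with the constant 4 in place of $4\ln2$. We make no claim about running time here.

**Theorem 6.** *Sampling among all spanning trees with probability proportional to $a_w(T)$ is $\epsilon$-differentially private. On every graph, if $\theta>4$, it returns $T^*$ with probability at least $1-4/\theta$ and has expected error at most $C(\theta)/\epsilon$.*

*Proof.* Privacy follows from Theorem 2. For a fixed tree $T$, the density of $x+g\mathbf 1_{E\setminus T}$ is at most $e^{g\nu}$ times that of $x$. By (1),
$$\mathbb P[\operatorname{gap}_x(T)\le g]\le e^{g\nu}\,\mathbb P[T=T^*].$$
Summing over $T$ gives $\mathbb EN(u)\le e^{4u/\theta}$.

The normalizing constant is $\int_0^\infty e^{-u}N(u)\,du\ge1$, and its mean is at most $1/(1-4/\theta)$. Jensen's inequality gives the success probability. Likewise, the output has score at least $j$ with probability at most $q_j=e^{-(1-4/\theta)j}/(1-4/\theta)$. By (3) and the Cauchy–Schwarz inequality, the expected error is at most
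$$\frac4\epsilon\sum_{j\ge0}(j+1)\sqrt{q_j\,\mathbb E\,\Pi(j+1)^2},$$
and this series converges. ∎

### 4.3 Comparison with the State of the Art

The lower bounds of [13,14,17,19] determine an error up to constant or logarithmic factors. To our knowledge, no threshold for exact private release of the MST was known, on any family of graphs.

Lemma 5 is a Bayesian form of the packing method [12], which [13] applies to spanning trees. There, the packing is a code of planted trees. Here it is the whole set of trees compatible with a shifted copy of the input, and no constant factor is lost.

Outside privacy, the stability of an optimum under random costs is studied in smoothed analysis [4,10]. The shift in Theorem 6 is in the spirit of the isolation arguments used there. The closest work on near ties is by Aldous, Bordenave and Lelarge [2]. They describe near-minimum trees heuristically by non-overlapping swaps, and prove the resulting scaling exponent for lattice and Euclidean models. Lemmas 1, 2 and 4 justify that description at small scales on every $\tau$-dense graph. The proof of Lemma 4 uses the cluster fluctuation method of Aizenman, Kesten and Newman [1].

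## 5 Application to Complete Graphs

PAMST was designed for dense graphs and tested on a complete one [18]. On $K_n$, the lower bound extends to a constant fraction of the tree.

### 5.1 Quadratic error below the threshold

**Lemma 6.** *For each $\xi>0$ there is $g_0>0$ such that, on $K_n$ with $n$ large, $\mathbb ES(g)\ge(1-\xi)g\nu$ for all $0<g\le g_0/n$.*

*Proof.* Fix an integer $H$ and $g_0\le1$. Take a set $A$ of $j\le H$ vertices, and edges $f,e$ leaving $A$ with distinct outer endpoints. Write $s=x(f)=u/n$, and consider the event that:

- $1\le u\le H$ and $s<x(e)\le s+g$;
- the edges inside $A$ of weight at most $s$ form a spanning tree of $A$;
- all other edges leaving $A$ have weight above $s+g$;
- among the edges of $K_n-A$ of weight at most $s$, the two outer endpoints lie in one component with more than $H$ vertices.

On this event $f\in T^*$, $e\notin T^*$, $b(e)=f$ and $M_e\ge g$. A $g$-partner of $f$ closes a cycle in $T^*$ through $f$, with all weights at most $s+g$. This cycle crosses the boundary of $A$ twice, so it contains $e$, and the partner is $e$. Thus $e$ is clean.

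The edge $e$ determines $f=b(e)$. It also determines $A$, the smaller of the two components that $f$ merges. So no clean edge is counted twice.

For $u>1$, let $z=z(u)>0$ solve $1-z=e^{-uz}$. This is the limiting fraction of vertices in the giant component of $G(n,u/n)$ [9], so the last condition has probability at least $z^2-o(1)$. Up to factors $1+o(1)$, uniform in $g$:

- there are $(n^j/j!)(jn)^2$ choices of $(A,f,e)$;
- the first condition contributes $g\,du/n$;
- the second contributes $j^{j-2}(u/n)^{j-1}$;
- the third contributes at least $e^{-ju-Hg_0}$.

The four conditions involve disjoint sets of edges. By Fatou's lemma,
$$\frac{\mathbb ES(g)}{gn^2}\ge e^{-Hg_0}\int_1^Hz(u)^2\sum_{j\le H}j\,\frac{(ju)^{j-1}e^{-ju}}{j!}\,du-o(1).$$
The fraction in the sum is the probability that a Poisson$(u)$ branching process has total size $j$. Conditioned on extinction, this process has offspring mean $u(1-z)$. So the sum over all $j\ge1$ equals $(1-z)/(1-u(1-z))$. Differentiating $1-z=e^{-uz}$ shows that this is $z'/z$.

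As $H\to\infty$, the integral therefore increases to $\int_1^\infty zz'\,du=1/2$. Since $\nu\sim n^2/2$, it suffices to take $H$ large and then $g_0$ small. ∎

**Theorem 7.** *On $K_n$, let $\theta<4\ln2$, $\delta\to0$ and $k=\min\{\ln(1/\delta),n\}$. For each $\gamma\in(0,1)$ there is $c=c(\theta,\gamma)>0$ such that, for large $n$, the output of any $(\epsilon,\delta)$-private algorithm has, with probability at least $1-\gamma$, at least $ck$ wrong edges and error at least $ck^2/\epsilon$. For $\delta=0$, this error is $cn^2/\epsilon$.*

*Proof.* Take $\xi$ from Lemma 5 and $g_0$ from Lemma 6. Let $c_0=\min\{1/2,g_0/3\}$ and $d=\lfloor\theta c_0k/(4\epsilon)\rfloor$. For large $n$ we have $c_0k/2\le\lambda\le c_0k$, so $\delta\le e^{-2\lambda}$ and $g=\lambda/\nu\le g_0/n$. Lemma 5 applies. ∎

Frieze [11] showed that $x(T^*)\to\zeta(3)$ in probability, so $w(T^*)$ is itself of order $n^2/\epsilon$. Below the threshold, pure privacy thus costs a constant *factor* in the weight of the tree.

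### 5.2 PAMST misses the transition

**Theorem 8.** *On $K_n$, for every fixed $\theta>0$, PAMST has expected error $\Omega(n^2/\epsilon)$. More generally, this holds for every algorithm that satisfies, for a constant $B$,*
$$d_{\mathrm{TV}}\big(\mathcal A(w),\mathcal A(w')\big)\le\frac{B\epsilon}{n}\|w-w'\|_1\quad\text{for all }w,w'.\tag{4}$$

*Proof.* At each step, PAMST picks an edge leaving its current tree with probability proportional to $e^{-\beta w(e)}$, where $\beta=\epsilon/(4(n-1))$. Give each edge an independent exponential clock of this rate, started when exactly one of its endpoints has been reached. By memorylessness, always taking the next outgoing edge to ring reproduces PAMST. The output is then a function of the clocks and the starting vertex. Exponential laws of rates $r$ and $re^a$ are at total variation distance at most $|a|$, which gives (4).

Now assume (4). Take $g_0$ from Lemma 6 with $\xi=1/2$, and let $g=\min\{g_0,1/(2B\theta)\}/n$. Let $\mathcal E_{e,f}$ be the event that $e$ is $g$-clean and $b(e)=f$.

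On this event, let $w'$ be $w$ with the weights of $e$ and $f$ exchanged. Its MST is $T^*-f+e$, since any tree path through $f$ can be rerouted along $P_e+e$ without increasing its maximum weight. The cut defined by $e$ in the new tree is the cut defined by $f$ in the old one. So the exchange is a measure-preserving bijection from $\mathcal E_{e,f}$ to $\mathcal E_{f,e}$.

We have $\|w-w'\|_1\le2Wg$, so the distance in (4) is at most $1/2$. Therefore
$$\mathbb P[\mathcal E_{e,f},\ e\in\mathcal A(w)]+\mathbb P[\mathcal E_{f,e},\ e\notin\mathcal A(w)]\ge\tfrac12\mathbb P[\mathcal E_{e,f}].$$
For fixed $e$, the events on the left are disjoint as $f$ varies, and each implies $e\in\mathcal A(w)\triangle T^*$. Summing gives $\mathbb E|\mathcal A(w)\triangle T^*|\ge\mathbb ES(g)/2=\Omega(n)$. There are thus $\Omega(n)$ wrong edges with probability bounded away from zero, and Lemma 3 concludes. ∎

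Condition (4) also covers the pure version of Private Kruskal [16,18], by starting all clocks at time zero. A direct bound on likelihood ratios gives it for the Laplace method with noise scale $m/\epsilon$ [18,19] and for the exponential mechanism of [13].

**Table 1.** Error on $K_n$ with exponential weights and fixed $\theta$. The last row holds with probability $0.99$, and the others in expectation.

| Algorithm | $\theta<4\ln2$ | $4\ln2<\theta\le4$ | $\theta>4$ |
|---|---|---|---|
| PAMST, Private Kruskal, Laplace | $\Omega(n^2/\epsilon)$ | $\Omega(n^2/\epsilon)$ | $\Omega(n^2/\epsilon)$ |
| Best with $\delta=0$ | $\Omega(n^2/\epsilon)$ | open | $O(1/\epsilon)$ |
| Best with $\delta=n^{-\Theta(1)}$ | $\Omega(\log^2n/\epsilon)$ | $O(1/\epsilon)$ | $O(1/\epsilon)$ |

## 6 Conclusion

For independent exponential weights and inverse polynomial $\delta$, exact private release of the MST has non-vanishing probability once the mean weight exceeds $4\ln2\,(m-n+1)/\epsilon$ by a constant factor. It has vanishing probability when the mean falls short by a constant factor. This holds along every sequence of $\tau$-dense simple graphs.

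Under pure privacy, we locate the transition only between $4\ln2$ and $4$. Its exact position remains open, as does the extension to other weight distributions.

## Appendix: Proof of Lemma 4

Call an edge *open* at time $t$ if $x(e)\le t$. This has probability $p=1-e^{-t}$. Let $\kappa(t)$ be the number of open clusters, and $R(t)$ the number of edges joining distinct clusters. For an interval $I$, let $Y(I)=|\{e\notin T^*:M_e\in I\}|$. We show that the values $M_e$ cannot accumulate in short intervals.

**Step 1: $(\mathbb E\kappa)''(t)=O(m\ln m/p)$ for $t\ge1/m$.** This step follows the method of [1]. For a connected subgraph $C$, possibly a single vertex, let $a_C$ be its number of edges and $k_C$ the number of edges of $\mathcal G$ with an endpoint in $C$. Then
$$\mathbb E\kappa(t)=\sum_Cp^{a_C}e^{-t(k_C-a_C)}.$$
The logarithmic derivative of a summand is $(a_C-pk_C)/p$, which is nonincreasing in $t$. Hence
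$$(\mathbb E\kappa)''(t)\le p^{-2}\,\mathbb E\sum_{\text{clusters }C}(a_C-pk_C)^2.\tag{5}$$

Explore the cluster $C$ of a given vertex by revealing one incident edge at a time. This reads a sequence of independent Bernoulli$(p)$ variables, and stops after $k_C$ of them with $a_C$ successes. For $X\sim\operatorname{Bin}(j,p)$, the Chernoff bounds give
$$\mathbb P\big[(X-pj)^2>2\ell(X+pj)\big]\le2e^{-\ell}.$$
Take $\ell=5\ln m$ and a union bound over the $n\le m$ starting vertices and all $j\le m$. Except with probability $2m^{-3}$, every cluster satisfies $(a_C-pk_C)^2\le2\ell(a_C+pk_C)$.

Summing over clusters, $\mathbb E\sum a_C=pm$ and $\sum k_C\le2m$. The sum in (5) never exceeds $2m^2$, so its mean is at most $6\ell pm+4/m=O(pm\ln m)$.

**Step 2: short intervals.** Let $\Phi(t)=\int_0^tR(s)\,ds$. The counting process $n-\kappa(t)$ has intensity $R(t)$. So $n-\kappa(t)-\Phi(t)$ has mean zero and variance $\mathbb E\Phi(t)\le mt$.

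Changing one edge changes $\kappa(t)$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}\kappa(t)\le mp\le mt$. With $\varphi=\mathbb E\Phi=n-\mathbb E\kappa$, we obtain, in $L^2$ norm,
$$\|\Phi(t)-\varphi(t)\|_2\le2\sqrt{mt}.$$

The endpoints of $e\notin T^*$ become connected at time $M_e$, and $R$ is nonincreasing. For $0<h<t$, therefore,
$$Y((t,t+h])\le R(t)-R(t+h)\le\frac{\Phi(t)-\Phi(t-h)-\Phi(t+2h)+\Phi(t+h)}h.$$
It follows that
$$\|Y((t,t+h])\|_2\le2h\sup_{[t-h,\,t+2h]}(-\varphi'')+\frac{8\sqrt{m(t+2h)}}h.$$
Put $\alpha=m^{-1/12}$ and $t_0=m^{-2/3}$. For $t_0\le t\le3\ln m$, take $h=2\alpha t$. Step 1 and the inequality $1-e^{-s}\ge s/(1+s)$ give
$$\|Y((t,t+2\alpha t])\|_2=O\Big(\alpha m\ln^2m+\frac{\sqrt{m/t}}\alpha\Big)=O(m^{11/12}\ln^2m).\tag{6}$$

**Step 3: early times.** Let $X$ be the number of edges open at time $2t_0$. It is binomial with mean at most $2m^{1/3}$. These edges connect at most $X^2$ pairs of vertices. Since the graph is simple, $Y([0,2t_0])\le X^2$, and
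$$\|Y([0,2t_0])\|_2=O(m^{2/3}).\tag{7}$$

**Step 4: counting conflicts.** Let $g\le m^{-29/30}$, so that $g\le\alpha t_0$. Let $Q$ be the number of ordered pairs of distinct non-tree edges with $M_e\le M_{e'}\le M_e+g$. With $t_i=(1+\alpha)^it_0$,
$$Q\le Y([0,2t_0])^2+\sum_{i\ge0:\ t_i\le3\ln m}Y((t_i,t_i+2\alpha t_i])^2+m^2\,\mathbf 1\big[\max_ex(e)>3\ln m\big].$$
The sum has $O(m^{1/12}\ln m)$ terms, and the last term has mean at most 1. By (6) and (7), $\mathbb EQ=O(m^{23/12}\ln^5m)$.

Suppose that $e$ has excess at most $g$ but is not clean. Then either $M_e<g$, or $b(e)$ has another $g$-partner $e'$. In the second case,
$$M_e\le M_{e'}\le x(e')\le M_e+g,$$
so $(e,e')$ is counted by $Q$ and both excesses are at most $g$. Conditioning on $T^*$ and its weights, Lemma 3 gives
$$\mathbb E[K(g)-S(g)]\le g\,\mathbb EY([0,2t_0])+g^2\,\mathbb EQ=O(m^{-1/60}\ln^5m)=o(1).$$

Finally, $g^2\nu=o(1)$, so Lemma 3 gives $\mathbb EK(g)=g\nu-o(1)$ and $\mathbb EU(g)\le g\nu+o(1)$. Thus $\mathbb ES(g)\ge g\nu-o(1)$. The nonnegative integers $K(g)-S(g)$ and $U(g)-S(g)$ have mean $o(1)$, so both vanish with probability $1-o(1)$. ∎
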